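# The Minimax Rate for Estimating Mutual Information Under Any Schedule of Repeated Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct method measures the information that a discrete response carries about a stimulus by drawing $K$ stimuli and presenting the $i$th one $R_i$ times. We find the minimax root-mean-square error of this experiment, up to universal constant factors, for every number $m$ of response bins and every schedule $(R_1,\dots,R_K)$. We assume that the stimuli are i.i.d. and that the responses to each are conditionally i.i.d.; the stimulus space and the channel are arbitrary. The error is given by an explicit formula and attained by an explicit estimator. Adaptive allocation of trials, under the same limits on the repeat counts, cannot improve its order.

With $R$ repeats of every stimulus, the error for the conditional entropy is of order
$$\frac{\log m}{\sqrt K}+\log\left(1+\frac{m}{R\min(R,\log mK)}\right).$$
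The number of repeats needed for a fixed small error therefore falls from order $m/\log m$ to order $\sqrt m$ as stimuli are added, and no further. We also find the best total number of trials and give bounds that depend on the response frequencies rather than on $m$. Finally, once the minimax error is below a universal constant, randomizing the schedule removes the bias exactly, at a constant-factor cost in error and in the expected number of trials.

## 1 Introduction

The information that a spike train carries about a stimulus is the difference between the total entropy of the response and its entropy given the stimulus, the noise entropy. In the direct method (Strong, Koberle, de Ruyter van Steveninck, & Bialek, 1998), the response is discretized into $m$ words, and the noise entropy is measured by presenting the same stimuli repeatedly. The stimulus is never discretized. An experimenter using this method must decide how many stimuli to use and how often to repeat each.

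The theory for one distribution does not settle this question. Paninski (2003) showed that removing the bias of an entropy estimator is a problem in polynomial approximation. He observed that $R$ samples permit a bias of order $m/R^2$, but set the corresponding estimator aside because of its enormous variance. In a footnote, he also warned against replacing the noise entropy, an average over stimuli, by its value at a single stimulus.

These two remarks are connected. Averaging over stimuli reduces variance and leaves bias unchanged, so an estimator that is useless for one stimulus may be the right one for many. When the repeat counts differ, each stimulus should contribute only to those parts of the entropy that its repeats can resolve. We show that this idea determines the order of the minimax error for every schedule.

Section 2 describes the model and section 3 reviews earlier work. Section 4 states the main theorem. Sections 5 and 6 develop its upper and lower bounds, and section 7 applies it to experimental design. Appendix A contains two supplementary results, and appendix B the longer proofs.

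## 2 The Setup: Populations and Schedules

Each stimulus determines a distribution $p$ on the words $\{1,\dots,m\}$, where $m\ge2$. A random stimulus makes $p$ random. We call the law $\Pi$ of $p$ the *population*; it may be any probability measure on the simplex. With $H(p)=-\sum_y p_y\log p_y$, put
$$q=\int p\,d\Pi,\qquad \bar H=\int H(p)\,d\Pi,\qquad I=H(q)-\bar H .$$
These are the word frequencies, the noise entropy, and the mutual information.

A *schedule* is a list of integers $R_1\ge\dots\ge R_K\ge1$, with total $N$. We draw $K$ distributions independently from $\Pi$ and observe $R_i$ independent responses from the $i$th. The estimator sees the responses, grouped by stimulus. (Appendix A.1 treats estimators that also see the stimuli.) For $\theta=\bar H$ or $I$, the minimax error is
$$\mathcal E(\theta)=\inf_{\hat\theta}\sup_\Pi\big(E(\hat\theta-\theta)^2\big)^{1/2}.$$

An *adaptive* experiment uses past responses, and possibly randomization, to decide whether to draw a new stimulus, repeat an old one, or stop. It *conforms* to the schedule if it always uses at most $K$ stimuli and its $i$th largest repeat count never exceeds $R_i$.

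The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We use the functions
$$g(n)=\log\left(1+\frac mn\right),\qquad g_q(n)=\sum_y q_y\log\left(1+\frac1{nq_y}\right).$$
Both decrease in $n$, and multiplying $n$ by $a\ge1$ reduces them by at most a factor $a$. The map $q\mapsto g_q(n)$ is concave, and $g_q\le g$, with equality for uniform $q$.

## 3 Previous Work

**3.1 One Distribution.** Valiant and Valiant (2011) showed that order $m/\log m$ samples are necessary and sufficient to estimate one entropy to fixed accuracy. For $N\gtrsim m/\log m$, Wu and Yang (2016) and Jiao, Venkat, Han, and Weissman (2015) found the minimax error to be of order
$$\frac{m}{N\log m}+\frac{\log m}{\sqrt N}.$$
They use polynomial approximation and its dual, moment matching, as we do. In this range our bound for the total entropy is theirs. We derive it again because we also need smaller samples and the exact form of the bias. In the language of query complexity, Bun, Kothari, and Thaler (2018) showed that approximating entropy requires polynomial degree $\sqrt m$, up to logarithms.

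**3.2 Many Distributions.** The closest results concern binary responses and equal repeats. Tian, Kong, and Valiant (2017) and Vinayak, Kong, Valiant, and Kakade (2019) estimate $\Pi$ in Wasserstein distance at rates $1/R$ and $1/\sqrt{R\log K}$, in different ranges of $K$. The resolution $R\min(R,\log K)$ is thus already present in their work. Lee and Kennedy (2026) treat smooth populations, and Hernández (2026) uses moments to bound the information about a binary outcome.

For equal repeats, the theory of linear functionals expresses $\mathcal E(\bar H)$ through an optimization over pairs of populations (Donoho & Liu, 1991; Polyanskiy & Wu, 2019). We know of no published evaluation of that optimization that is uniform in $m$, $K$, and $R$, or of a minimax rate for arbitrary schedules.

**3.3 Other Tools.** Estimating successive corrections from different amounts of data is the idea of multilevel Monte Carlo (Giles, 2008). Goda, Hironaka, and Iwamoto (2020) apply it to information when the likelihood can be evaluated. Our lower bound uses stick-breaking distributions (Connor & Mosimann, 1969) and the size-biasing device of Wu and Yang (2016).

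## 4 Arbitrary Schedules: The Effective Number of Stimuli

Think of $n$ as a resolution: at resolution $n$, we distinguish probabilities down to about $1/n$. Smaller probabilities leave an uncertainty of order $g(n)$ in the entropy. We give a stimulus with $r$ repeats the weight
$$w(n,r)=\mathbf 1\{r^2\ge n\}\,\min\big(1,\;me^{-n/r}\big),$$
and define
$$K_{\rm eff}(n)=\sum_{i=1}^K w(n,R_i),\qquad 
\omega=\sup_{n\ge1}\frac{\log(1+m/n)}{\sqrt{1+K_{\rm eff}(n)}}. \tag{4.1}$$
The weight is nondecreasing in $r$ and nonincreasing in $n$.

**Theorem 1 (Minimax error).** *For every $m\ge2$ and every schedule,*
$$\mathcal E(\bar H)\asymp\omega,\qquad\qquad \mathcal E(I)\asymp\omega+\log\left(1+\frac{m}{K\log m}\right).$$
*The lower bounds hold for every adaptive experiment that conforms to the schedule.*

Each ratio in equation 4.1 is a standard error: a quantity of size $g(n)$ is being averaged over $K_{\rm eff}(n)$ stimuli. The theorem says that the worst single resolution determines the error, however many resolutions the schedule covers. The additional term for $I$ is the cost of the total entropy. It depends only on the number of distinct stimuli.

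Taking $n=1$ gives
$$\omega\ge c\log m/\sqrt K. \tag{4.2}$$
In particular, no number of repeats of one stimulus improves the worst-case order $\log m$.

## 5 Approximation Theory and the Upper Bound

We first expand the entropy by resolution. Put $n_j=4^j$.

**Lemma 1.** *There are polynomials $u_j$, $j\ge1$, of degree less than $2^j$, such that for $0<x\le1$,*
$$\log\frac1x=\log4+\sum_{j\ge1}u_j(x),\qquad |u_j(x)|\le \frac{C}{(1+n_jx)^2},\qquad u_j(0)\ge c .$$

A rare word contributes to many terms of this series, so errors at different levels could accumulate. We prevent this by rearranging the series. Set
$$\Gamma_j=\sum_{l>j:\ n_l\le m}u_l(0),\qquad \kappa_0=1,\qquad \kappa_j=\frac{u_j}{u_j(0)},$$
$$\tilde u_j=u_j+\Gamma_j\kappa_j-\Gamma_{j-1}\kappa_{j-1},\qquad Q_j(p)=\sum_y p_y\tilde u_j(p_y).$$
Note that $\tilde u_j=u_j$ when $n_j>m$.

**Lemma 2.** *We have $H(p)=\log4+\Gamma_0+\sum_jQ_j(p)$. Moreover, for $0\le x\le 1$ and every $p$,*
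$$|\tilde u_j(x)|\le C g(n_j)\frac{1+n_j/m}{(1+n_jx)^2},\qquad\qquad \sum_j\frac{|Q_j(p)|}{g(n_j)}\le C .$$

Next we estimate polynomials. Suppose $\psi(x)=\sum_k a_kx^k$ has degree at most $r$, and let $Z_y$ be the word counts in $r$ responses. With $(r)_k=r(r-1)\cdots(r-k+1)$, the statistic
$$U_r[\psi]=\sum_y\sum_k a_k\frac{(Z_y)_k}{(r)_k}$$
is unbiased for $\sum_y\psi(p_y)$. Define the seminorm
$$\|\psi\|_{r,x}^2=\sum_{k=1}^r\frac{(x(1-x))^k\,\psi^{(k)}(x)^2}{k!\,(r)_k}.$$

**Lemma 3.** *(a) $\operatorname{Var}_pU_r[\psi]\le2\sum_y\|\psi\|^2_{r,p_y}$.*

*(b) Suppose $n\ge4$, $\deg u<\sqrt n\le r$, and $|u(x)|\le(1+nx)^{-2}$ on $[0,1]$. Then, for a universal $C_0>0$, the polynomial $\psi(x)=xu(x)$ satisfies*
$$\|\psi\|_{r,x}^2\le C\,\frac xr\,\frac{e^{C_0n/r}}{(1+nx)^3}.$$

The degree condition and the exponential in part b account for the two factors in $w(n,r)$.

**5.1 The Estimator.** Put
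$$B=8(C_0+1),\qquad \nu_j=\max(n_j,\sqrt m),\qquad W_j=K_{\rm eff}(B\nu_j).$$
Call level $j$ *retained* if $W_j\ge1$. The retained levels form a finite initial segment, possibly empty. For stimulus $i$, define
$$c_{ij}=\frac{w(B\nu_j,R_i)}{W_j},\qquad \psi_i(x)=\sum_{j\text{ retained}}c_{ij}\,x\tilde u_j(x).$$
Then $\deg\psi_i\le R_i$. Our estimate of the noise entropy is
$$\log4+\Gamma_0+\sum_{i=1}^KU_{R_i}[\psi_i], \tag{5.1}$$
where the $i$th term uses the responses to stimulus $i$.

For the total entropy, let
$$\phi_n(x)=x\Big(\log4+\sum_{j:\ n_j\le n}u_j(x)\Big).$$
The first responses to the $K$ stimuli are i.i.d. from $q$. If $K>\sqrt m$, we apply $U_K[\phi_n]$ to them with $n=K\log m/B$. Otherwise we estimate $H(q)$ by zero. Appendix B.3 shows that these estimators attain the upper bounds in theorem 1.

## 6 Stick Breaking and the Lower Bound

We need two populations that are hard to distinguish at all repeat counts simultaneously. Since $K$ can be arbitrarily large, they must agree exactly for small counts. To cover adaptive experiments, we compare them on each response sequence separately.

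**Proposition 1.** *For every $q$ and $n\ge1$, there are populations $\Pi_+$ and $\Pi_-$, both with mean $q$, such that*
$$\bar H(\Pi_+)-\bar H(\Pi_-)\ge c\,(1-\max_yq_y)\,g_q(n).$$
*The probabilities $P_\pm$ that they assign to any sequence of $r$ responses to one stimulus satisfy*
$$|P_+-P_-|\le \mathbf 1\{r^2\ge n\}\min\big(1,\ \min(m,r)e^{-n/r}\big)\,(P_++P_-). \tag{6.1}$$

The proof, in appendix B.4, lets each word take an independent fraction of the probability left by the preceding words. The result always lies in the simplex, its likelihood factors over words, and the chain rule gives its mean entropy exactly.

**Proof of the Lower Bounds in Theorem 1.** Fix $n\ge1$ and take $q$ uniform. Compare the two populations
$$\frac{1\pm\delta}2\,\Pi_++\frac{1\mp\delta}2\,\Pi_-,\qquad \delta^2=\frac1{2(1+K_{\rm eff}(n))}.$$
Their means agree, so both $\bar H$ and $I$ differ between them by some $\Delta\ge c\delta g(n)$.

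Let $M_i=(P_+-P_-)/(P_++P_-)$, evaluated at the complete response sequence of stimulus $i$. Relative to the case $\delta=0$, the whole experiment has likelihood ratio $\prod_i(1\pm\delta M_i)$. This remains true under adaptive allocation, because the probabilities of the experimenter's decisions cancel.

For a conforming experiment, equation 6.1 gives $\sum_iM_i^2\le K_{\rm eff}(n)$ on every outcome. The Hellinger affinity of the two laws is therefore
$$E_{\delta=0}\prod_i\sqrt{1-\delta^2M_i^2}\ \ge\ 1-\delta^2K_{\rm eff}(n)\ \ge\ \frac12. \tag{6.2}$$
By Cauchy-Schwarz, the minimum of the two laws has mass at least $1/8$. The two mean-square errors of any estimator then sum to at least $\Delta^2/16$. Taking the supremum over $n$ proves the bound $c\omega$ for both functionals.

It remains to show that $\mathcal E(I)\ge cg(K\log m)$. For $K\ge m^2$ this follows from equation 4.2. For $K<m^2$, consider populations in which every stimulus has a deterministic response, equal to $y$ for a fraction $p_y$ of stimuli. Then $I=H(p)$, and the experiment reveals at most $K$ i.i.d. samples from $p$.

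Draw $p$ from $\Pi_\pm$, with $n=AK\log m$ for a large constant $A$. By equation 6.1, the two laws of the data are within $m^{1-A}$ in total variation. We may clip the estimator to $[0,\log m]$. Comparing its two expectations shows that twice its worst-case error is at least
$$\frac cA\,g(K\log m)-m^{1-A}\log m .$$
Since $g(K\log m)\ge c/m^2$, a sufficiently large universal $A$ makes the second term at most half the first. ∎

## 7 Applications to Experimental Design

The results of this section are proven in appendixes B.5 through B.7.

**7.1 Equal Repeats.**

**Corollary 1.** *If every $R_i=R$, then*
$$\mathcal E(\bar H)\asymp\frac{\log m}{\sqrt K}+\log\left(1+\frac m{R\min(R,\log mK)}\right),$$
*and $\mathcal E(I)\asymp\mathcal E(\bar H)+g(K\log m)$.*

Coincidence counting suggests that about $\sqrt m$ samples may suffice to estimate an entropy (Ma, 1981; Nemenman, Bialek, & de Ruyter van Steveninck, 2004). For the noise entropy, this number of repeats does suffice without any assumption on $\Pi$, but only when $\log K$ is at least of order $\sqrt m$.

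**7.2 The Total Number of Trials.**

**Corollary 2.** *For $\epsilon$ below a universal constant, the least $N$ such that some experiment with at most $N$ trials, adaptive or not, estimates $I$ with worst-case error $\epsilon$ satisfies*
$$N\asymp\frac{m}{\epsilon^2\log m}.$$

The following fixed schedule has error $O(\epsilon)$ at this cost:

- For each $n=4^j\sqrt m$, $j\ge0$, with $g(n)\ge\epsilon$, take $\lceil g(n)^2/\epsilon^2\rceil$ stimuli and present each $\lceil\max(\sqrt n,n/\log m)\rceil$ times.
- Add $\lceil m/(\epsilon\log m)\rceil$ stimuli presented once.

By corollary 1, equal repeats require order $m^2/\log^2m$ trials at a fixed small error.

**7.3 Unequal Word Frequencies.** In spike train data, most of the $m$ possible words may be very rare. Let $\mathcal E_q$ be the minimax error for $\bar H$ over populations with a given mean $q$.

**Theorem 2.** *Suppose every $R_i=R$ and $K\ge\max(R,2)$. Put $n=R\min(R,\log K)$. Then*
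$$c\,(1-\max_yq_y)\,g_q(n)\ \le\ \mathcal E_q\ \le\ C\big(g_q(n)+K^{-1/3}\big).$$
*One estimator, depending on neither $q$ nor $m$, attains the upper bound.*

The bounds match when no word has frequency near one and $g_q(n)\ge K^{-1/3}$.

**7.4 Exact Unbiasedness.** No estimator based on a fixed number of samples is unbiased for entropy (Paninski, 2003, proposition 8). Random sample sizes can evade this obstruction (Montgomery-Smith & Schürmann, 2014). Using the randomization of McLeish (2011) and Rhee and Glynn (2015), we can evade it while keeping the minimax rate.

**Theorem 3.** *There is a universal $c_1>0$ with the following property. Suppose a schedule with $N$ trials has $\mathcal E(I)\le c_1$. One can append a random set of further stimuli and trials, chosen independently of the data and containing at most $CN$ trials on average, and obtain an estimator satisfying*
$$E\hat I=I,\qquad \operatorname{Var}\hat I\le C\,\mathcal E(I)^2$$
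*for every $\Pi$. Here $\mathcal E(I)$ refers to the original schedule.*

## 8 Directions for Future Work

**8.1 Constants.** We have not optimized the constants or tested the estimator on data. The proofs therefore do not show that it improves on current practice at any particular sample size.

**8.2 Dependence.** Overlapping windows of a long stimulus are dependent, and neural adaptation can make repeats dependent too. Our upper bounds cover neither effect.

**8.3 Frequencies and Schedules Together.** Theorem 1 takes the worst case over word frequencies, while theorem 2 assumes equal repeats and has a remainder term. A sharp formula for every pair of schedule and frequencies remains open.

## 9 Conclusions

In the model studied here, the direct method has two limitations that no estimator removes.

- Additional stimuli substitute for repeats only logarithmically. With $R$ repeats, a worst-case error of order $\log(1+m/R^2)$ remains however many stimuli are used.
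- Equal repeats nearly square the number of trials needed for a fixed small error.

There are also two positive conclusions.

- The order of the best worst-case error can be computed from the schedule before any data are collected. For this reason, reports should give the repeat counts along with $m$ and $N$.
- With a suitable schedule, the information about an arbitrarily complex stimulus can be estimated to fixed accuracy from order $m/\log m$ trials, as few as a single entropy requires.

## Appendix A: Additional Results

**A.1 Seeing the Stimuli.** Suppose that the stimulus distribution is atomless and the channel is unrestricted. Then our lower bounds also hold when the experimenter knows this distribution and sees the stimuli drawn from it.

Given $\Pi$, divide the stimulus space into $L$ cells of equal probability, and assign each cell an independent draw from $\Pi$. With probability at least $1-K^2/L$, the stimuli fall in different cells. Given any such stimuli, their response distributions are i.i.d. from $\Pi$, so the stimuli serve only as external randomization. As $L\to\infty$, the noise entropy and information of this random channel converge in probability to those of $\Pi$. Clipped errors are bounded, so the lower bounds carry over.

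**A.2 The Least Bias.** The order $m/R^2$ found by Paninski (2003) is optimal for $R^2\ge m$, even among estimators that are not sums over bins.

**Proposition 2.** *Among all estimators of $H(p)$ from $R$ i.i.d. samples, the least worst-case absolute bias is of order $\log(1+m/R^2)$.*

**Proof.** For the upper bound, use $U_R[\phi_{R^2}]$ and equation B.2 below. For the lower bound, take $q$ uniform and $n=2R^2$ in proposition 1. Every estimator has the same expectation under the two priors, while their mean entropies differ by at least $cg(R^2)$. ∎

## Appendix B: Proofs

We use three classical facts. The first two concern a polynomial $f$ of degree $d$ with $|f|\le1$ on $[0,1]$ (DeVore & Lorentz, 1993, chap. 4).

- *Markov's inequality:* $|f'|\le2d^2$ on $[0,1]$.
- *Bernstein's growth inequality:* $|f(z)|\le e^{d\tau}$ for complex $z$, where $\tau\ge0$ and $\cosh\tau=|z|+|1-z|$.
- An even nonnegative sequence that is convex on the nonnegative integers and tends to zero is the sequence of Fourier coefficients of a nonnegative measure on the circle (Katznelson, 2004, theorem I.4.1).

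### B.1 The Expansion

**Proof of Lemma 1.** Write $x=\sin^2(\theta/2)$ with $|\theta|\le\pi$. Then $\cos k\theta$ is a polynomial of degree $k$ in $x$, and
$$\log(1/x)=\log4+2\sum_{k\ge1}\frac{\cos k\theta}k .$$
Choose a smooth nonincreasing function $\chi$ equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Put $\beta(t)=\chi(t)-\chi(2t)\ge0$ and
$$u_j(x)=2\sum_{k\ge1}\beta(k/2^j)\frac{\cos k\theta}k .$$
The weights telescope: $\sum_{j\le J}\beta(k/2^j)=\chi(k/2^J)$. Summation by parts therefore gives the stated expansion.

The function $\gamma(t)=\beta(|t|)/|t|$ is smooth and compactly supported. By Poisson summation, $u_j=\sum_{l\in\mathbb Z}\hat\gamma(2^j(\theta+2\pi l))$. Hence
$$|u_j|\le C(1+2^j|\theta|)^{-4}\le C(1+n_jx)^{-2}.$$
Finally, each $u_j(0)$ is positive because $\beta(1/2)=1$, and $u_j(0)\to2\int_0^\infty\beta(t)\,dt/t>0$. ∎

**Proof of Lemma 2.** The added terms telescope to $-\Gamma_0$, which gives the expansion.

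If $n_j\le m$, then $g(n_j)\ge\log2$ and $\Gamma_j\le\Gamma_{j-1}\le Cg(n_j)$. This gives the bound on $\tilde u_j$. Also $\tilde u_j(0)=0$, so Markov's inequality yields
$$\frac{x|\tilde u_j(x)|}{g(n_j)}\le Cx\min\big(n_jx,(n_jx)^{-2}\big).$$
If $n_j>m$, then $\tilde u_j=u_j$ and $g(n_j)\ge m/(2n_j)$. This again gives the bound on $\tilde u_j$, and
$$\frac{x|\tilde u_j(x)|}{g(n_j)}\le\frac Cm\,\frac{n_jx}{(1+n_jx)^2}.$$
The sum over all $j$ is at most $C(x+1/m)$. Set $x=p_y$ and sum over $y$. ∎

### B.2 Variance Bounds

**Proof of Lemma 3.** (a) For responses $Y_1,\dots,Y_r$, the decomposition of Hoeffding (1948) reads
$$U_r[\psi]=\sum_{k=0}^r\frac1{(r)_k}\sum_{|S|=k}\sum_y\psi^{(k)}(p_y)\prod_{t\in S}\big(\mathbf 1\{Y_t=y\}-p_y\big),$$
where $S$ ranges over subsets of $\{1,\dots,r\}$. Indeed, both sides depend only on the counts, and by Taylor's formula they have the same mean under every distribution. Completeness of the multinomial family makes them equal.

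Under $p$, terms with different $S$ are orthogonal. Thus
$$\operatorname{Var}_pU_r[\psi]=\sum_{k=1}^r\frac1{k!(r)_k}\sum_{y,z}\psi^{(k)}(p_y)\psi^{(k)}(p_z)\big(p_y\mathbf 1\{y=z\}-p_yp_z\big)^k .$$
Since $\sum_{z\ne y}(p_yp_z)^k\le(p_y(1-p_y))^k$, each quadratic form is at most twice its diagonal part.

(b) We may assume $0<x<1$. Let $s=\max(1,en/r)$, let $\xi$ be a standard complex gaussian, and put
$$z=x+\xi\sqrt{sx(1-x)/n},\qquad t=\sqrt s\,|\xi| .$$
The powers $\xi^k$ are orthogonal, with $E|\xi|^{2k}=k!$. Since $(r)_k\ge(r/e)^k$, we have $1/(r)_k\le(en/r)(s/n)^k$ for $1\le k\le r$. Taylor expansion at $x$ now gives
$$\|\psi\|_{r,x}^2\le\frac{en}r\,E|\psi(z)|^2 .$$

The inequality $|z|\le(x^2+|z|^2)/(2x)$ and its counterpart for $1-z$ imply
$$|z|+|1-z|\le1+\frac{|z-x|^2}{2x(1-x)}=1+\frac{t^2}{2n}.$$
So Bernstein's growth inequality applies with $\tau\le t/\sqrt n$. Apply it to $u(x)$ and $(nx)^2u(x)$, which are bounded by one and have degree at most $2\sqrt n$. We obtain
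$$|u(z)|\le4e^{2t}(1+n|z|)^{-2}.$$
From $n|z-x|\le t\sqrt{nx}$ we also have
$$1+nx\le2(1+t^2)(1+n|z|),\qquad |z|^2\le\frac{2x}n(1+t^2)(1+nx).$$
Consequently,
$$|\psi(z)|^2\le C\,\frac xn\,(1+nx)^{-3}(1+t^2)^5e^{4t}.$$
The expectation of $(1+t^2)^5e^{4t}$ is at most $Ce^{Cs}$, which completes the proof. ∎

### B.3 The Upper Bounds in Theorem 1

*Noise entropy.* We have $g(n_j)\le Cg(B\nu_j)$, using $\log(1+m)\le2g(\sqrt m)$ when $n_j<\sqrt m$. By the definition of $\omega$,
$$g(n_j)\le C\omega\sqrt{W_j}\ \text{ for retained }j,\qquad g(n_j)\le C\omega\ \text{ otherwise}. \tag{B.1}$$
Since $\sum_ic_{ij}=1$, estimator 5.1 is unbiased for each retained level. By lemma 2 and equation B.1, the omitted levels contribute a bias of at most $C\omega$.

The stimuli are i.i.d. By lemma 3a, the variance is therefore at most the $\Pi$-average of
$$\sum_i\Big(\sum_jc_{ij}Q_j(p)\Big)^2+2\sum_y\sum_i\|\psi_i\|_{R_i,p_y}^2 ,$$
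where $j$ runs over retained levels. We have $\sum_ic_{ij}^2\le1/W_j$. By Minkowski's inequality, the square root of the first term is at most
$$\sum_j\frac{|Q_j(p)|}{\sqrt{W_j}}\le C\omega\sum_j\frac{|Q_j(p)|}{g(n_j)}\le C\omega .$$

For the second term, put $t=\nu_j/R_i$. The bound $w(B\nu_j,R_i)\le(me^{-Bt})^{1/8}$ and the choice of $B$ give
$$w(B\nu_j,R_i)\frac{e^{C_0n_j/R_i}}{R_i}\le\frac{m^{1/8}te^{-t}}{\nu_j}\le\frac{m^{1/8}}{\nu_j}.$$
Combining lemmas 2 and 3b with equation B.1, we get
$$\sum_ic_{ij}^2\|x\tilde u_j\|_{R_i,x}^2\le C\omega^2m^{1/8}\,\frac x{\nu_j}\,\frac{(1+n_j/m)^2}{(1+n_jx)^3}.$$
Take square roots and sum over $j$. There are at most $\log m$ levels with $n_j\le m$, and each has $\nu_j\ge\sqrt m$. For the other levels, use $\sum_j\sqrt{n_jx}\,(1+n_jx)^{-3/2}\le C$. Minkowski's inequality gives
$$\Big(\sum_i\|\psi_i\|_{R_i,x}^2\Big)^{1/2}\le C\omega m^{1/16}\Big(\frac{\sqrt x\,\log m}{m^{1/4}}+\frac1m\Big).$$
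Squaring and summing over $x=p_y$ gives at most $C\omega^2$. Thus $\mathcal E(\bar H)\le C\omega$.

*Total entropy.* We have $\sum_{n_j>n}(1+n_jx)^{-2}\le C\log(1+1/(nx))$. Lemma 1 therefore gives
$$\Big|\sum_y\phi_n(p_y)-H(p)\Big|\le Cg_p(n). \tag{B.2}$$
The term $x\log4$ contributes only a constant to $U_r[\phi_n]$. So for $r^2\ge n$, lemma 3 gives
$$\operatorname{Var}_pU_r[\phi_n]\le\frac Cr\sum_yp_y\Bigg(\sum_{n_j\le n}\frac{e^{C_0n_j/r}}{(1+n_jp_y)^{3/2}}\Bigg)^2. \tag{B.3}$$

If $K\le\sqrt m$, the estimate zero has error at most $\log m\le Cg(K\log m)$. Otherwise, take $p=q$, $r=K$, and $n=K\log m/B\le K^2$. The bias is at most $Cg(K\log m)$. For the variance, split the inner sum in equation B.3 at $n_j=K$.

The levels with $n_j\le K$ sum to at most $C\log(e/q_y)$. Their contribution to the variance is at most $C\log^2m/K$.

There are at most $C\log m$ remaining levels, each bounded by $m^{1/8}(1+Kq_y)^{-1/2}$. Their contribution is at most
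$$Cm^{1/4}\log^2m\,\min\Big(\frac1K,\frac m{K^2}\Big)\le\frac{Cm^{1/4}\log^4m}{\min(K,m)}\,g(K\log m)^2\le Cg(K\log m)^2 .$$
By equation 4.2, the error for $H(q)$ is at most $C(\omega+g(K\log m))$. Subtracting the two entropy estimates proves the bound for $I$. ∎

### B.4 The Two Populations

**Proof of Proposition 1.** Let $D=\lceil A\sqrt n\rceil$ and $a=D^{-2}$. Here $A\ge2$ is a large universal constant. The constants in steps 1 and 2 do not depend on $A$.

*Step 1: A signed measure.* Fix $0<b\le a/6$. Let
$$x_j=a+(1-a)\sin^2\frac{j\pi}{2D},\qquad 0\le j\le D,$$
and let $\ell_j$ be the Lagrange basis polynomials for these nodes. The measure
$$\sigma_0=\delta_b-\sum_j\ell_j(b)\delta_{x_j}$$
annihilates all polynomials of degree at most $D$.

The numbers $\ell_j(b)$ alternate in sign. So do the values $\pm1$ taken at the nodes by the degree-$D$ Chebyshev polynomial $T$ of $[a,1]$. Hence
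$$\sum_j|\ell_j(b)|=|T(b)|\le\cosh\Big(D\log\frac{D+1}{D-1}\Big)<5 .$$
Let $\sigma$ be $\sigma_0$ divided by its total variation norm, which is at most six.

For $t\ge0$, the interpolation remainder formula gives
$$\int\frac{d\sigma_0(x)}{x+t}=\frac1{b+t}\prod_j\frac{x_j-b}{x_j+t}>0 .$$
Since $x_j\ge a(1+j^2/2)$, the product is at least $\prod_j(1+3a/x_j)^{-1}\ge c$ for $t\le a$. Integrating over $t\ge0$ gives
$$\int\log(1/x)\,d\sigma\ge c\log(1+a/b).$$

Let $h$ be the binary entropy function. Then
$$\frac{h(x)}x=\log\frac1x+1-\sum_{k\ge1}\frac{x^k}{k(k+1)}.$$
The terms of degree greater than $D$ sum to at most $1/(D+1)$. For large enough $A$, it follows that
$$\int\frac{h(x)}x\,d\sigma\ge c\log(1+a/b). \tag{B.4}$$

*Step 2: A dominating measure.* We construct a probability measure $\rho$ on $[a/6,1]$ with the following property. Whenever $f(x)=x^k(1-x)^l$ and $k+l\le r\le D^2$,
$$\Big|\int f\,d\sigma\Big|\le\eta_r\int f\,d\rho,\qquad \eta_r=Ce^{-D^2/(8r)}. \tag{B.5}$$

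Use $x(\theta)=\sin^2(\theta/2)$ to regard $\sigma$ as an even measure on the circle. Its Fourier coefficients vanish at frequencies $|j|\le D$.

Fix $u\in\{1,2,4,\dots\}$ and put $\tau=u/D$. The function $t\mapsto1/(2\cosh t\tau)$ is convex on $[D,\infty)$. Extend it to $[0,D]$ by its tangent at $D$, and then evenly. Its values at the integers are the Fourier coefficients of a nonnegative measure $\Lambda$, whose mass is
$$\frac{1+u\tanh u}{2\cosh u}\le(1+u)e^{-u}.$$
Comparing Fourier coefficients gives
$$\int f\,d\sigma=\int\big[f(x(\theta+i\tau))+f(x(\theta-i\tau))\big]\,d(\Lambda*\sigma)(\theta).$$

Put $s=\sinh^2(\tau/2)$. Then
$$|x(\theta\pm i\tau)|=x(\theta)+s,\qquad |1-x(\theta\pm i\tau)|=1-x(\theta)+s .$$
Since $1+2s=\cosh\tau$,
$$|f(x(\theta\pm i\tau))|=(\cosh\tau)^{k+l}\,f\Big(\frac{x(\theta)+s}{1+2s}\Big).$$
Let $\rho_u$ be the law of $(x(\theta)+s)/(1+2s)$ under the normalized measure $\Lambda*|\sigma|$. It does not depend on $f$, and it is supported on $[a/6,1]$ because $s\ge a/4$.

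If $u\le D^2/r$, then $(\cosh\tau)^r\le e^{r\tau^2/2}\le e^{u/2}$, and so
$$\Big|\int f\,d\sigma\Big|\le2(1+u)e^{-u/2}\int f\,d\rho_u .$$
Set $\rho=\sum_u\rho_u/(2u)$. Choosing $u\le D^2/r<2u$ proves equation B.5.

*Step 3: One fraction.* Given $0<v\le1/2$, take $b=\min(v,a/6)$. The positive and negative parts $\sigma_\pm$ of $\sigma$ each have mass $1/2$. Thus $\lambda_\pm=\sigma_\pm+\rho/2$ are probability measures on $[b,1]$. Define
$$\mu_\pm(dx)=\frac b{4x}\lambda_\pm(dx)+\frac12\delta_{2v-b/2}(dx)+\alpha_\pm\delta_0(dx),$$
with $\alpha_\pm$ chosen to make the total mass one. Then $\alpha_\pm\ge1/4$, and both measures have mean $v$. Their moments agree through degree $D$. By equation B.4,
$$\int h\,d(\mu_+-\mu_-)\ge cb\log(1+a/b)\ge cv\log(1+a/v). \tag{B.6}$$

Let $L_\pm=\int x^k(1-x)^l\,d\mu_\pm$, where $k+l\le r\le D^2$. If $k\ge1$, then
$$L_+-L_-=\frac b4\int x^{k-1}(1-x)^l\,d\sigma,\qquad L_\pm\ge\frac b8\int x^{k-1}(1-x)^l\,d\rho .$$
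If $k=0$, then
$$L_+-L_-=-\frac b4\sum_{j=0}^{l-1}\int(1-x)^j\,d\sigma,\qquad L_\pm\ge\frac14 .$$
Equation B.5 therefore gives
$$\Big|\log\frac{L_+}{L_-}\Big|\le\begin{cases}2\eta_r,&k\ge1,\\ br\eta_r,&k=0.\end{cases} \tag{B.7}$$

*Step 4: Breaking the stick.* Discard words of frequency zero, and order the rest so that $q_1\le\dots\le q_m$. (If only one word remains, the proposition is trivial.) Put $s_y=\sum_{z\ge y}q_z$. For $y<m$, put $v_y=q_y/s_y\le1/2$. Let $J=\{y<m:s_y\ge1/2\}$.

Take independent fractions $V_y$ for $y<m$. For $y\in J$, give $V_y$ the law $\mu_\pm$ with mean $v_y$; otherwise set $V_y=v_y$. Put $V_m=1$, and let $\Pi_\pm$ be the law of
$$p_y=V_y\prod_{z<y}(1-V_z).$$
Both populations have mean $q$. By the chain rule and independence,
$$\bar H(\Pi_\pm)=\sum_{y<m}s_y\,E_\pm h(V_y).$$
On $J$ we have $v_y\le2q_y$. By equation B.6, the two noise entropies differ by at least
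$$c\sum_{y\in J}q_y\log\Big(1+\frac a{2q_y}\Big).$$
The set $J$ is an initial segment with $q$-mass at least $(1-q_m)/2$, and the logarithm is nonincreasing in $y$. The difference is therefore at least $c(1-q_m)g_q(2D^2)$. Once $A$ is fixed, this is at least $c(1-q_m)g_q(n)$.

A sequence of $r$ responses with counts $k_y$ has probability
$$P_\pm=\prod_{y<m}E_\pm\big[V_y^{k_y}(1-V_y)^{k_{y+1}+\dots+k_m}\big].$$
These probabilities agree if $r\le D$, and hence if $r^2<n$. For $r>2n$, the bound in equation 6.1 is trivial.

Suppose $r\le2n$. At most $\min(m,r)$ counts are positive. Also, if $b_y$ is the value of $b$ used for word $y$, then $\sum_{y\in J}b_yr\le\min(m,2r)$. By equation B.7, whenever the probabilities are nonzero,
$$|\log(P_+/P_-)|\le4\eta_r\min(m,r).$$
Since $n/r\ge1/2$, a sufficiently large universal $A$ ensures that $4\eta_r\le e^{-n/r}$. Finally, $|P_+-P_-|/(P_++P_-)$ is at most $\min(1,|\log(P_+/P_-)|)$. This proves equation 6.1. ∎

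### B.5 Particular Schedules

**Proof of Corollary 1.** Put $n_*=R\min(R,\log mK)$. Then $2n_*\ge1$ and $K_{\rm eff}(2n_*)\le1$, so $\omega\ge cg(n_*)$. Together with equation 4.2, this gives the lower bound.

For the upper bound, consider the ratio in equation 4.1. If $n\ge n_*/2$, it is at most $2g(n_*)$. If $n<n_*/2$, then $K_{\rm eff}(n)=\min(K,Kme^{-n/R})$. When this equals $K$, the ratio is at most $C\log m/\sqrt K$. Otherwise $n>R\log2$ and $K_{\rm eff}(n)\ge e^{n_*/(2R)}$, so the ratio is at most
$$\frac{n_*}{R\log2}\,e^{-n_*/(4R)}g(n_*)\le Cg(n_*).\qquad∎$$

**Proof of Corollary 2.** Every experiment with at most $N$ trials conforms to the schedule $R_i=\lfloor N/i\rfloor$, $i\le N$. Whenever $R_i\le N/i$ for all $i$,
$$K_{\rm eff}(n)\le\int_0^\infty\min(1,me^{-nt/N})\,dt=\frac Nn(1+\log m). \tag{B.8}$$
Taking $n=m$ in theorem 1 shows that the error is at least $c(1+N\log m/m)^{-1/2}$. This proves the lower bound on $N$ for small $\epsilon$.

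The schedule in section 7.2 has $K_{\rm eff}(n)\ge g(n)^2/\epsilon^2$ at each grid point with $g(n)\ge\epsilon$. Rounding any $n\ge1$ up to the grid reduces $g$ by at most a factor of four, so $\omega\le4\epsilon$. The unrepeated stimuli ensure that $g(K\log m)\le\epsilon$.

On the grid, each repeat count is at most $Cn/\log m$, and $\sum ng(n)^2\le Cm$. The total number of trials is therefore at most $Cm/(\epsilon^2\log m)$. Rescaling $\epsilon$ completes the proof. ∎

### B.6 Given Word Frequencies

**Proof of Theorem 2.** Average $U_R[\phi_{n/B}]$ over the stimuli. This estimator involves neither $q$ nor $m$, since empty bins contribute zero. By equation B.2 and concavity, its bias is at most $C\int g_p(n)\,d\Pi\le Cg_q(n)$.

It uses at most $C\log K$ levels, since $n\le K^2$. Each term of the average therefore has conditional mean bounded by $C\log K$. By equation B.3, its conditional variance is at most $CK^{1/4}\log^2K$. The variance of the average is thus at most $CK^{-2/3}$.

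For the lower bound, apply proposition 1 with the given $q$. If $R\le\log K$, use resolution $2R^2$; the data then have the same law under $\Pi_+$ and $\Pi_-$. Otherwise use resolution $3R\log K$, so that $|M_i|\le RK^{-3}\le K^{-2}$. In both cases, the calculation in equation 6.2 with $\delta=1$ gives affinity at least $1/2$. The resolution is at most $3n$, and the bound follows as in section 6. ∎

### B.7 Removing the Bias

**Proof of Theorem 3.** Let $j_1$ and $j_2$ be the first levels omitted from the estimates of $H(q)$ and $\bar H$ in section 5.1. Take $c_1$ small. Theorem 1 and equation B.1 then imply that $K>\sqrt m$ and that, for $j=j_1,j_2$,
$$n_j>m,\qquad m/n_j\le C\mathcal E(I).$$
We also have $n_j\le CN\log m$ for these two levels. For $j_1$, this follows from the definition. For $j_2>1$, it follows from $W_{j_2-1}\ge1$ and equation B.8, and for $j_2=1$ it is trivial.

The missing parts of the two entropies are exactly
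$$\sum_{j\ge j_1}Q_j(q)\qquad\text{and}\qquad\sum_{j\ge j_2}\int Q_j\,d\Pi .$$
For $n_j>m$, put $r_j=\lceil Bn_j/\log m\rceil\ge\sqrt{n_j}$. By lemmas 1 and 3, under every $p$,
$$E_p\,U_{r_j}[xu_j]^2\le C\frac{m^2}{n_j^2}+C\frac{m^{9/8}}{n_jr_j}\le C\frac{m^2}{n_j^2}.$$
Applied to single responses from $r_j$ new stimuli, this statistic is unbiased for $Q_j(q)$. Applied to $r_j$ responses from one new stimulus, it is unbiased for $\int Q_j\,d\Pi$.

For $l=1,2$ and $k\ge0$, independently carry out the appropriate experiment for level $j_l+k$ with probability $8^{-k}$. Add $8^k$ times its result to the corresponding entropy estimate. Almost surely, only finitely many of these experiments occur.

The expected absolute values of the added terms are summable, so both corrected entropy estimates are exactly unbiased. The added variance is at most
$$C\mathcal E(I)^2\sum_k8^k16^{-k}\le C\mathcal E(I)^2 .$$
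The expected number of added trials is at most $CN\sum_k8^{-k}4^k\le CN$. ∎
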